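# Data Models With a Prescribed Speed of Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

When data is drawn from a set of probability measures, relative frequencies may diverge. For finitely many outcomes, Fröhlich and Williamson showed that their possible cluster sets are the nonempty closed connected subsets of the closed convex hull. We extend this theorem to all Polish spaces, and we determine which cluster sets can be seen in every late observation window of a given width. For windows of infinite logarithmic width, connectedness is required exactly when the set of measures is tight. For finite width $L$, a nonempty cluster set is possible exactly when it is the image of a closed curve of Funk length at most $L$. For finitely many outcomes and polynomial windows, we also find the optimal worst-case rate at which a cluster set can be revealed. In dimension $d\ge2$ it is $(\log\log n/\log n)^{1/(d-1)}$. Finally, we prove a precise form of Fröhlich and Williamson's conjecture that cluster sets cannot be estimated without further assumptions.

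## 1 Introduction

Under dataset shift, or when several sources feed one data stream, successive observations need not share a distribution. A simple response is to fix a set $\mathcal M$ of probability measures and to draw the observations independently from measures $m_1,m_2,\ldots\in\mathcal M$. The relative frequencies $r_n$ may then have no limit, and their set of cluster points takes its place.

Fröhlich and Williamson (2024, Theorem 3.4) characterized this set for a finite outcome space. A set $\mathcal N$ is the almost sure cluster set of such a model if and only if it is a nonempty closed connected subset of $K=\overline{\operatorname{co}}(\mathcal M)$. Moreover, every element of $\mathcal M$ can be made a cluster point of $(m_i)$.

Their theorem does not cover real-valued data, and it does not say how long one must wait to see $\mathcal N$. The waiting time matters for estimation. The estimator of Walley and Fine (1982) looks at the frequencies $r_j$ in a window $\kappa(n)\le j\le n$, and Fröhlich and Williamson show that sufficiently slow divergence defeats it. They ask for notions of typicality based on rates of divergence.

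We characterize the cluster sets that are compatible with a given window, on any Polish outcome space (Theorem 3.3). Our findings are these:

- If $n/\kappa(n)\to\infty$, however slowly, the window excludes no cluster set. For tight $\mathcal M$ the possible sets are the nonempty closed connected subsets of $K$. For all other $\mathcal M$, they are *all* closed subsets of $K$.
- If $n/\kappa(n)\to e^L<\infty$, there is an exact threshold. A nonempty set is possible if and only if it is the image of a closed curve of length at most $L$ in the Funk geometry of $K$.
- For finitely many outcomes and $\kappa(n)=\lceil n^\theta\rceil$, the best accuracy available for all cluster sets has order $(\log\log n/\log n)^{1/(d-1)}$, where $d=\dim K\ge2$ (Theorem 3.5).

The constructions use independent observations. The converses hold even when each distribution may depend on the past.

Section 2 sets up the models and the geometry. Section 3 states the theorems and compares them to earlier work, and Section 4 turns to estimation. The longer proofs are in the appendix.

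*Intended readers.* We address readers interested in frequentist imprecise probability or in laws of large numbers for sets of measures. No knowledge of Funk geometry is assumed.

*Notation.* We write $\operatorname{CP}$ for the set of cluster points of a sequence, or of a curve as time tends to infinity. The segment between $p$ and $q$ is $[p,q]$, and $d_H$ is the Hausdorff distance. A *continuum* is a nonempty compact connected set.

## 2 Data Models and Windows

Let $\Omega$ be a Polish space and $\mathcal P$ the set of its Borel probability measures, with the weak topology. We use two standard facts (Parthasarathy, 1967, Section II.6). First, a subset of $\mathcal P$ is relatively compact if and only if it is tight (Prokhorov's theorem). Second, $\mathcal P$ is separable and is metrized by $\|p-q\|$, where
$$\|\nu\|=\sum_{l\ge1}2^{-l}\Big|\int f_l\,d\nu\Big|$$
for suitable continuous functions $f_l:\Omega\to[-1,1]$. For finite $\Omega$ we use the Euclidean norm instead. In both cases $\|p-q\|\le2$ on $\mathcal P$.

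Throughout, $\emptyset\ne\mathcal M\subseteq\mathcal P$, and $K$ is its closed convex hull in $\mathcal P$.

**Definition 2.1.** A *non-stationary, locally precise (NSLP) model* is a product measure $\bigotimes_i m_i$ on $\Omega^\infty$ with all $m_i\in\mathcal M$. An *adaptive model* is any law on $\Omega^\infty$ under which the conditional distribution $m_i$ of $\omega_i$ given $\omega_1,\dots,\omega_{i-1}$ lies in $K$ almost surely. In both cases we put
$$r_n=\frac1n\sum_{i=1}^n\delta_{\omega_i},\qquad \mu_n=\frac1n\sum_{i=1}^n m_i .$$

The first class is that of Fröhlich and Williamson. The second contains it, and also contains the history-dependent models of Fierens, Rêgo and Fine (2009).

**Definition 2.2.** A *window* is a map $\kappa:\mathbb N\to\mathbb N$ with $\kappa(n)\le n$ and $\kappa(n)\to\infty$ for which the *width*
$$L=\lim_{n\to\infty}\log\frac{n}{\kappa(n)}\in[0,\infty]$$
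exists. A sequence $(q_n)$ in $\mathcal P$ *traces* $\mathcal N$ through $\kappa$ if $\operatorname{CP}(q_n)=\mathcal N$ and
$$\min_{\kappa(n)\le j\le n}\|q_j-p\|\longrightarrow0\qquad\text{for every }p\in\mathcal N .$$

Write $R_n=\{r_j:\kappa(n)\le j\le n\}$. For finite $\Omega$ and nonempty closed $\mathcal N$, the frequencies trace $\mathcal N$ exactly when $d_H(R_n,\mathcal N)\to0$.

### 2.1 Background on the Funk Distance

Suppose that $n$ measures have average $p$. Appending measures with average $z$, until there are $e^tn$ in total, moves the average to $e^{-t}p+(1-e^{-t})z$. The logarithmic time needed to get from $p\in K$ to $q\in K$ is therefore measured by
$$F(p,q)=\inf\{t>0:\ q\in e^{-t}p+(1-e^{-t})K\}\in[0,\infty].$$

For distinct interior points of a convex body, $F(p,q)=\log(\|p-w\|/\|q-w\|)$, where $w$ is the point at which the ray from $p$ through $q$ leaves $K$. This is the classical, asymmetric *Funk distance*. Its interpretation as a navigation time is known; see Troyanov (2013, Section 3).

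**Definition 2.3.** A *tour* of $\mathcal N$ is a continuous map $\gamma:[0,1]\to K$ with $\gamma(0)=\gamma(1)$ and image $\mathcal N$. Its *length* is the supremum of $\sum_iF(\gamma(u_{i-1}),\gamma(u_i))$ over all partitions $0=u_0<\dots<u_k=1$.

## 3 Cluster Points Within a Window

Two examples illustrate what the general theorem has to account for.

**Example 3.1.** Take two coins with success probabilities $1/3$ and $2/3$. In each block $2^j\le i<2^{j+1}$, toss the first coin during the first half and the second during the rest. The frequency of successes has cluster set $[4/9,1/2]$ (Fröhlich and Williamson, 2024, Example 3.2, who credit Cozman and Chrisman). This interval is swept out each time the sample doubles. We will see that no schedule for these coins traces it through a window of smaller width.

**Example 3.2.** Let $\mathcal M$ be the family of normal distributions $N(a,1)$, $a\in\mathbb R$. The averages can pass between $N(0,1)$ and $N(1,1)$ by way of ever more distant normal distributions. Such detours need not create further cluster points, so a cluster set can consist of exactly two measures.

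**Theorem 3.3 (Main theorem).** *Let $\Omega$ be Polish, let $\kappa$ be a window of width $L$, and let $\mathcal N\subseteq\mathcal P$. The following are equivalent.*

*(a) Under some adaptive model, $(r_n)$ traces $\mathcal N$ through $\kappa$ with positive outer probability.*

*(b) There is an NSLP model in which $(\mu_n)$ traces $\mathcal N$ through $\kappa$, $(r_n)$ does so almost surely, and every element of $\mathcal M$ is a cluster point of $(m_i)$.*

*(c) $\mathcal N$ is a closed subset of $K$ and satisfies the applicable condition below.*

| | $\mathcal M$ tight | $\mathcal M$ not tight |
|---|---|---|
| $L=\infty$ | $\mathcal N$ is nonempty and connected | no further condition |
| $L<\infty$ | $\mathcal N$ has a tour of length $\le L$ | $\mathcal N$ is empty or has a tour of length $\le L$ |

*If "traces $\mathcal N$ through $\kappa$" is replaced by "has cluster set $\mathcal N$", the equivalence holds with the first row of the table.*

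The proof is in Appendix A.2. On a finite space every $\mathcal M$ is tight, so the last sentence contains the main theorem of Fröhlich and Williamson. For binary data the threshold is a cross ratio.

**Corollary 3.4.** *Let $\Omega=\{0,1\}$, identify $K$ with an interval $[a,b]$, and let $a\le u<v\le b$. Some NSLP model almost surely traces $[u,v]$ through a given window of finite width $L$ if and only if $a<u$, $v<b$ and*
$$\frac{(b-u)(v-a)}{(b-v)(u-a)}\le e^L .$$

*Proof.* By the triangle inequality (Lemma A.1), every tour has length at least
$$F(u,v)+F(v,u)=\log\frac{b-u}{b-v}+\log\frac{v-a}{u-a}.$$
Going from $u$ to $v$ and back attains this value. ∎

In Example 3.1 the cross ratio equals $2$, as claimed.

### 3.1 Rates of Tracing

A window of infinite width can reveal any continuum in $K$. The next theorem says how accurately it can do so at time $n$.

**Theorem 3.5.** *Let $\Omega$ be finite, $d=\dim K\ge2$, and $\kappa(n)=\lceil n^\theta\rceil$ with $0<\theta<1$. Put*
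$$\psi_n=\Big(\frac{\log\log n}{\log n}\Big)^{1/(d-1)}.$$
*There are constants $c,C>0$, depending only on $K$ and $\theta$, for which the following hold.*

*(i) For every continuum $\mathcal N\subseteq K$, some NSLP model has $\limsup_n d_H(R_n,\mathcal N)/\psi_n\le C$ almost surely.*

*(ii) There is a continuum $\mathcal N\subseteq K$ for which every adaptive model has $\limsup_n d_H(R_n,\mathcal N)/\psi_n\ge c$ almost surely.*

*(iii) Let $\mathcal N$ be a continuum in the relative interior of $K$ whose $\varepsilon$-covering numbers have order $\varepsilon^{-s}$, where $s>1$. Then $(\log n)^{1/(s-1)}d_H(R_n,\mathcal N)$ is almost surely bounded under some NSLP model. Its lower limit is almost surely positive under every adaptive model.*

*If instead $d=1$, then (i) holds with $\psi_n=n^{-\alpha}$ for some $\alpha=\alpha(K,\theta)>0$. In all the constructions, every element of $\mathcal M$ is a cluster point of $(m_i)$.*

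The proof is in Appendix A.3. The factor $\log\log n$ comes from the boundary of $K$: approaching it to within $\varepsilon$ takes logarithmic time of order $\log(1/\varepsilon)$, and some continua force many such approaches.

### 3.2 A Comparison to Earlier Work on Cluster Points

The closest result is that of Fröhlich and Williamson (2024), which extends a theorem of Fröhlich, Derr and Williamson (2024) on individual sequences. Without windows, the realization of continua as sets of limit measures is classical on compact spaces (Sigmund, 1974; Winkler, 1997). We use the same device of following finer and finer chains, and regard the window-free tight case as a routine extension. Inserting all of $\mathcal M$ along indices of density zero is taken from Fröhlich and Williamson.

Charatonik, Samulewicz and Wituła (2017) showed that, in infinite-dimensional normed spaces, sequences with vanishing steps can have disconnected limit sets. The non-tight case is an analogue for averages of probability measures.

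For sublinear expectations, Zhang (2021, 2023) shows that sample means can fill the mean set and, in the real-valued case, can have prescribed random intervals as cluster sets. Those results concern unbounded variables and random targets, which we do not treat.

To our knowledge, the non-tight classification, the Funk length threshold and the rates are new. One step towards the threshold adapts the known fact that a single patrolling agent cannot improve on a travelling salesman cycle (Chevaleyre, 2004).

## 4 Consequences for Estimability

Let $\Omega$ be finite. Kumar and Fine (1985) proposed building a lower probability from those product measures for which a window estimator works. In this spirit, take the lower envelope of all NSLP models whose averages $\mu_n$ trace $\mathcal N$ through $\kappa$. This is a notion of typicality defined by a speed of divergence, and Theorem 3.3 says exactly when the underlying family is nonempty. With lower probability one, $d_H(R_n,\mathcal N)\to0$. Hence the Walley–Fine estimator converges for all $\ell:\Omega\to\mathbb R$ simultaneously:
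$$\min_{\kappa(n)\le j\le n}\frac1j\sum_{i\le j}\ell(\omega_i)\longrightarrow\min_{p\in\mathcal N}\mathbb E_p[\ell].$$

For the envelope of *all* NSLP models with cluster set $\mathcal N$, Fröhlich and Williamson (2024, Conjecture 5.7) expect that no reasonable estimator succeeds with lower probability one. They leave "reasonable" informal. We take it to mean that the estimator works when frequencies converge.

Formally, an *estimator* is a sequence of maps $\hat N_n$ from $\Omega^n$ to the nonempty compact subsets of $\mathcal P$. It is *sound* if $d_H(\hat N_n,\{p\})\to0$ in probability under every NSLP model with $\mu_n\to p$. For instance, $R_n$ is sound for every window. A standard diagonal argument shows that the lower probability of success is in fact zero.

**Proposition 4.1.** *For every sound estimator and every continuum $\mathcal N\subseteq K$ with more than one point, there is an NSLP model with $\operatorname{CP}(\mu_n)=\mathcal N$ under which $\hat N_n$ almost surely fails to converge to $\mathcal N$.*

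*Proof.* For $p\in K$ and any vector $S$, some $m\in\mathcal M$ has $\langle S,m-p\rangle\le1$, and hence $\|S+m-p\|^2\le\|S\|^2+6$. By induction there are $w^p_1,w^p_2,\ldots\in\mathcal M$ with $\|\sum_{i\le l}(w_i^p-p)\|\le\sqrt{6l}$ for all $l$.

Choose $p_j\in\mathcal N$ with $\|p_{j+1}-p_j\|\to0$ and $\operatorname{CP}(p_j)=\mathcal N$, for example by concatenating the chains in the proof of Proposition A.3. Put $n_0=0$ and suppose that $m_1,\dots,m_{n_{j-1}}$ are fixed. Continuing with $w^{p_j}$ forever gives a model with $\mu_n\to p_j$. By soundness, there is $n_j>n_{j-1}$ such that in this model
$$\|\mu_{n_j}-p_j\|\le1/j,\qquad \mathbb P(\operatorname{diam}\hat N_{n_j}>1/j)\le2^{-j}.$$
Keep its first $n_j$ measures. Later choices affect neither inequality.

For $j\ge2$ and $n_{j-1}\le n\le n_j$, the average $\mu_n$ is within $\sqrt{6/n}$ of $[\mu_{n_{j-1}},p_j]$. Thus $\operatorname{CP}(\mu_n)=\mathcal N$. By Borel–Cantelli, $\operatorname{diam}\hat N_{n_j}\to0$ almost surely, whereas $\operatorname{diam}\mathcal N>0$. ∎

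## 5 Discussion

Tightness decides which shapes a cluster set can have, and Funk length decides how quickly it can be shown. Dependence on the past changes neither answer. The rates also limit what running frequencies can deliver: for a ball in the interior of a set $K$ of dimension at least two, even the most favourable model gives only logarithmic accuracy.

Two refinements remain open. We have not determined the best constants in Theorem 3.5. Also, if $\log(n/\kappa(n))$ is bounded but has no limit, our proofs show that the tour condition is sufficient with its lower limit and necessary with its upper limit, but they do not decide the cases in between.

## A Appendix

### A.1 From Data Models to Trajectories

We first reduce both theorems to deterministic statements about curves.

**Lemma A.1.** *For $p,q\in K$ and $t>0$, we have $F(p,q)\le t$ if and only if*
$$z_t(p,q):=p+\frac{q-p}{1-e^{-t}}\in K .$$
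*In that case $\|p-q\|\le2t$, and $p\le e^tq$ as measures. Moreover, $F$ is lower semicontinuous and satisfies the triangle inequality.*

*Proof.* By definition, $F(p,q)=\inf\{t>0:z_t(p,q)\in K\}$. This set of times is upward closed, because $z_t\in[p,z_s]$ for $s<t$.

Suppose that $p_j\to p$, $q_j\to q$, $t_j\to t>0$ and $z_{t_j}(p_j,q_j)\in K$. These measures converge to $z_t(p,q)$ against bounded continuous functions. So $z_t(p,q)$ is a probability measure, and it lies in the closed set $K$. This proves the equivalence and lower semicontinuity.

The two bounds follow from $q=e^{-t}p+(1-e^{-t})z_t$. Substituting one such representation into another, and using convexity of $K$, gives the triangle inequality. ∎

A *trajectory* is a map $x$ from an interval into $K$ with $F(x(s),x(t))\le t-s$ whenever $s\le t$. By Lemma A.1, trajectories are $2$-Lipschitz, and concatenations and pointwise limits of trajectories are trajectories. For $p,z\in K$, the curve $t\mapsto z+e^{-t}(p-z)$, $t\ge0$, is a trajectory. We call it *steering towards $z$*.

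**Lemma A.2 (Transfer lemma).**

*(i) Under an adaptive model, almost surely there is a trajectory $x$ on $[0,\infty)$ with $\|r_n-x(\log n)\|\to0$.*

*(ii) For every trajectory $x$ on $[0,\infty)$ there is an NSLP model with $\mathcal M\subseteq\operatorname{CP}(m_i)$ such that $\|\mu_n-x(\log n)\|\to0$ and, almost surely, $\|r_n-x(\log n)\|\to0$.*

*For finite $\Omega$, all these errors are $O(n^{-1/3})$.*

*Proof.* By Azuma's inequality and Borel–Cantelli, averages of uniformly bounded martingale differences are almost surely $O(n^{-1/3})$. Apply this to $f_l(\omega_i)-\int f_l\,dm_i$ for each $l$, or to each coordinate if $\Omega$ is finite. It follows that $\|r_n-\mu_n\|\to0$ almost surely, with the stated rate in the finite case.

(i) Put $x(t)=e^{-t}\int_0^{e^t}m_{\lceil u\rceil}\,du$, so that $x(\log n)=\mu_n$. For $s<t$, the measure
$$z_{t-s}(x(s),x(t))=\frac{e^tx(t)-e^sx(s)}{e^t-e^s}$$
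is a convex combination of the $m_i$. Hence $x$ is a trajectory.

(ii) Put $u_1=x(0)$ and $u_n=nx(\log n)-(n-1)x(\log(n-1))$ for $n\ge2$. Then $u_n\in K$ by Lemma A.1, and $\frac1n\sum_{i\le n}u_i=x(\log n)$. Choose $v_i\in\operatorname{co}(\mathcal M)$ with $\|u_i-v_i\|\le2^{-i}$.

Draw the $m_i$ independently from finitely supported distributions on $\mathcal M$ with means $v_i$. As in the first paragraph, $\|\frac1n\sum_{i\le n}(m_i-v_i)\|\to0$ almost surely, with the stated rate in the finite case. Fix one such realization.

Finally, overwrite the terms with square index by a sequence that lists each point of a countable dense subset of $\mathcal M$ infinitely often. This changes $\mu_n$ by at most $2/\sqrt n$. ∎

Let $I_n=[\log\kappa(n),\log n]$, and write $|I_n|$ for its length. Every point of $x(I_n)$ is within $2/\kappa(n)$ of some $x(\log j)$ with $\kappa(n)\le j\le n$. In both parts of Lemma A.2 we therefore have, almost surely,
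$$\operatorname{CP}(r_n)=\operatorname{CP}(x),\qquad d_H(R_n,x(I_n))\to0. \tag{1}$$
The same holds with $\mu_n$ in place of $r_n$. In the setting of Theorem 3.5, the distance in (1) is $O(n^{-\theta/3})$.

### A.2 Proof of the Main Theorem 3.3

Say that a trajectory $x$ on $[0,\infty)$ *traces* $\mathcal N$ if
$$\operatorname{CP}(x)\subseteq\mathcal N\quad\text{and}\quad\operatorname{dist}(p,x(I_n))\to0\ \text{ for all }p\in\mathcal N .$$
These conditions imply $\operatorname{CP}(x)=\mathcal N$. By Lemma A.2 and (1), statement (a) gives such a trajectory, and such a trajectory gives (b). Clearly (b) implies (a). It remains to show that a tracing trajectory exists exactly under condition (c).

#### A.2.1 Sufficiency

**Proposition A.3.** *Let $\mathcal N\subseteq K$ be nonempty and closed, and let $L=\infty$. If $\mathcal N$ is connected or $\mathcal M$ is not tight, some trajectory traces $\mathcal N$. If $\mathcal M$ is not tight, there is also a trajectory without cluster points.*

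*Proof.* Let $(a_i)$ be a dense sequence in $\mathcal N$, with repetitions allowed. For each $j$ we choose a finite list $\Gamma_j$ that starts and ends with $a_1$ and contains $a_1,\dots,a_j$.

- If $\mathcal N$ is connected, take a list in $\mathcal N$ whose consecutive entries are at most $1/j$ apart. Such chains exist in every connected metric space.
- Otherwise $\mathcal M$ is not tight. Fix a sequence $(z_j)$ in $\mathcal M$ with no convergent subsequence, and take $\Gamma_j=(a_1,z_j,a_2,z_j,\dots,a_j,z_j,a_1)$.

A *round of type $j$* steers towards each entry of $\Gamma_j$ in turn, for time $j$ each. Let $D_j$ be its duration. Starting from $a_1$, perform a positive finite number of rounds of type $1$, then of type $2$, and so on. Let $t_j$ be the time at which type $j$ begins. Since $|I_n|\to\infty$, we can use so many rounds of type $j-1$ that
$$\log n\ge t_j\ \Longrightarrow\ |I_n|\ge2\max_{i\le j}D_i\qquad(j\ge2).$$

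If $t_j\le\log n<t_{j+1}$ with $j\ge2$, then $I_n$ contains a complete round. The type of this round tends to infinity with $n$, because $\kappa(n)\to\infty$. A round of type $i$ passes within $2e^{-i}$ of each of $a_1,\dots,a_i$. By density, $\operatorname{dist}(p,x(I_n))\to0$ for all $p\in\mathcal N$.

Let $\Pi_j$ be the polygonal path through $\Gamma_j$. Each leg of a round of type $j$ starts within $2e^{1-j}$ of the previous target, so the round stays within $2e^{1-j}$ of $\Pi_j$. Any $p\in\operatorname{CP}(x)$ is therefore a limit of points $y_i\in\Pi_{j_i}$ with $j_i\to\infty$. In the connected case $\operatorname{dist}(y_i,\mathcal N)\le1/j_i$, so $p\in\mathcal N$.

In the other case, write $y_i=(1-s_i)a_{l_i}+s_iz_{j_i}$. The convergent sequence $(y_i)$ is tight. If $s_i\ge s>0$ along a subsequence, then $z_{j_i}\le y_i/s$ is tight along it, contrary to the choice of $(z_j)$. Hence $s_i\to0$. Since $\|y_i-a_{l_i}\|\le2s_i$, again $p\in\mathcal N$.

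For the last assertion, take $(z_j)$ as above and steer towards $z_j$ for time $j$, for $j=1,2,\dots$. A cluster point would be a limit of points of $[z_{j_i},z_{j_i+1}]$ with $j_i\to\infty$. Each such point dominates half of one endpoint. This would again give a tight subsequence of $(z_j)$. ∎

**Proposition A.4.** *If $\mathcal N$ has a tour of length $T\le L<\infty$, some trajectory traces $\mathcal N$.*

*Proof.* Let $\sigma(u)$ be the length of the tour $\gamma$ restricted to $[0,u]$. By the triangle inequality, length is additive, so the restriction to $[u,1]$ has length $T-\sigma(u)$.

The function $\sigma$ is the supremum, over partitions $(u_i)$ of $[0,1]$, of the functions $u\mapsto\sum_iF(\gamma(uu_{i-1}),\gamma(uu_i))$. It is thus lower semicontinuous. The same argument applies to $T-\sigma$, so $\sigma$ is continuous.

Since $\|p-q\|\le2F(p,q)$, the curve $\gamma$ is constant wherever $\sigma$ is. Therefore $x(\sigma(u))=\gamma(u)$ defines a closed trajectory on $[0,T]$. Extend it periodically, or constantly if $T=0$. Its range is the compact set $\mathcal N$, and $\operatorname{dist}(p,x(I_n))\le2(T-|I_n|)_+\to0$ for $p\in\mathcal N$. ∎

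These two propositions cover every case of (c).

#### A.2.2 Necessity

For any trajectory,
$$\operatorname{CP}(x)=\bigcap_{t\ge0}\overline{x([t,\infty))}$$
is a closed subset of $K$. If $\mathcal M$ is tight, so is $K$, because $\{p:p(A)\ge1-\varepsilon\}$ is closed and convex for compact $A\subseteq\Omega$. Then $\operatorname{CP}(x)$ is a decreasing intersection of continua, and hence a continuum.

This proves necessity in the first row, and rules out the empty set in the tight case. It does not use the window, so the last sentence of the theorem follows too. The next proposition completes the proof.

**Proposition A.5.** *If $L<\infty$ and a trajectory $x$ traces $\mathcal N\ne\emptyset$, then $\mathcal N$ has a tour of length at most $L$.*

*Proof.* For $n=\lfloor e^{t+L}\rfloor$, the endpoints of $I_n$ differ from those of $[t,t+L]$ by $o(1)$. Since $x$ is Lipschitz,
$$\operatorname{dist}(p,x([t,t+L]))\to0\quad\text{as }t\to\infty,\qquad p\in\mathcal N. \tag{2}$$

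*Compactness.* Fix $p\in\mathcal N$ and any sequence $t_i\to\infty$. By (2), there are $s_i\in[t_i,t_i+L]$ with $x(s_i)\to p$. Lemma A.1 gives $x(t_i)\le e^Lx(s_i)$, so $(x(t_i))$ is tight. Together with continuity, this shows that the range of $x$ is relatively compact.

By Arzelà–Ascoli, a subsequence of the shifts $x(i+\cdot)$ converges locally uniformly to a trajectory $y$ on $\mathbb R$. Its values are cluster points of $x$. With (2), this gives
$$y([t,t+L])=\mathcal N\qquad\text{for all }t\in\mathbb R. \tag{3}$$

*Closing the curve.* A singleton has a constant tour. Otherwise, let $A\subseteq\mathcal N$ be finite with at least two points. Let $a$ be the point of $A$ whose first visit by $y$ in $[0,\infty)$ comes last. Call the time of this visit $t_A>0$, and let $s_A$ be the last time in $(-\infty,0]$ at which $y=a$. These times exist by (3).

The curve avoids $a$ on $(s_A,t_A)$, so (3) forces $t_A-s_A\le L$. By construction, $y(s_A)=y(t_A)$ and $A\subseteq y([s_A,t_A])$.

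Apply this to an increasing sequence of finite sets with dense union in $\mathcal N$. Along a subsequence, $(s_A,t_A)\in[-L,L]^2$ converges to some $(s,t)$. Then $y(s)=y(t)$ and $t-s\le L$. The compact set $y([s,t])$ contains the dense union, so it equals $\mathcal N$. As $y$ is a trajectory, this tour has length at most $t-s$. ∎

### A.3 Proof of Theorem 3.5

By Lemma A.2 and the rate in (1), it suffices to prove the bounds for $d_H(x(I_n),\mathcal N)$, where $x$ is a trajectory.

Identify the affine hull of $K$ isometrically with $\mathbb R^d$, placing the origin in the interior of $K$. Then $\bar B(0,\rho)\subseteq K\subseteq\bar B(0,2)$ for some $\rho>0$. Define the *depth*
$$h(p)=1-g(p),\qquad g(p)=\inf\{\lambda>0:p\in\lambda K\}.$$
The function $h$ is concave and $1/\rho$-Lipschitz, and $K=\{h\ge0\}$. Constants $C_i$ and $c_i$ below depend only on $K$.

#### A.3.1 Upper Bounds

**Lemma A.6 (Short tour lemma).** *Let $\mathcal N\subseteq K$ be a continuum, $a_*\in\mathcal N$ and $0<\varepsilon\le1/2$. Let $A\ni a_*$ be a maximal $\varepsilon$-separated subset of $\mathcal N$. There is a closed trajectory based at $(1-\varepsilon)a_*$ whose range is within Hausdorff distance $3\varepsilon$ of $\mathcal N$, and whose duration satisfies*
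$$T(\varepsilon)\le C_1\sum_{a\in A}\frac{\varepsilon}{\max(\varepsilon,h(a))}\le C_2\,\varepsilon^{1-d}\log\frac1\varepsilon .$$

*Proof.* Let $p\ne q$ be points of $K$ with $h(q)>0$. The point $q+\rho h(q)(q-p)/\|q-p\|$ lies in $K$. Steering from $p$ towards it traverses $[p,q]$ in time
$$\log\Big(1+\frac{\|p-q\|}{\rho h(q)}\Big)\le\frac{\|p-q\|}{\rho h(q)}. \tag{4}$$

Join two points of $A$ when their distance is less than $2\varepsilon$. The open $\varepsilon$-balls around $A$ cover the connected set $\mathcal N$, so this graph is connected. By comparing volumes, its degrees are at most $5^d$.

Use the standard closed walk from $a_*$ that crosses each edge of a spanning tree twice, and scale the resulting polygon by $1-\varepsilon$. The unscaled polygon is within Hausdorff distance $\varepsilon$ of $\mathcal N$, and scaling moves points by at most $2\varepsilon$. Each vertex is entered at most $5^d$ times, and
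$$h((1-\varepsilon)a)=\varepsilon+(1-\varepsilon)h(a)\ge\max(\varepsilon,h(a)).$$
So (4) gives the first bound on $T(\varepsilon)$.

Let $\varepsilon\le u\le2$. The open balls of radius $\varepsilon/2$ around the points of $A$ with $h\le u$ are disjoint. They lie in $\{|h|\le u'\}$, where $u'=u(1+1/\rho)$. This set has volume
$$\big((1+u')^d-(1-u')_+^d\big)\operatorname{vol}K\le C_3u .$$
Hence there are at most $C_4u\varepsilon^{-d}$ such points.

Split $A$ into the classes $\{h\le\varepsilon\}$ and $\{2^{i-1}\varepsilon<h\le2^i\varepsilon\}$, $i\ge1$. There are $O(\log(1/\varepsilon))$ nonempty classes, and each contributes at most $2C_4\varepsilon^{1-d}$ to the sum. ∎

We now schedule these closed trajectories. Put $\beta=\theta^{-1/3}$ and $\eta=(\beta-1)/(\beta+1)$. Suppose that $t_0>0$ and a decreasing function $\varepsilon:[t_0,\infty)\to(0,1/2]$ satisfy
$$T(\varepsilon(t))\le\eta t,\qquad\log(1/\varepsilon(t))\le\eta t. \tag{5}$$
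Let $t_j=\beta^jt_0$ and $\varepsilon_j=\varepsilon(t_j)$. The trajectory rests at $(1-\varepsilon_0)a_*$ until $t_0$.

On the block $[t_j,t_{j+1}]$, it first runs the closed trajectory of Lemma A.6 for $\varepsilon_j$. It then steers towards $a_*$ for time $\log(\varepsilon_j/\varepsilon_{j+1})$, reaching $(1-\varepsilon_{j+1})a_*$, and rests there. This fits into the block because $\eta t_j+\eta t_{j+1}=t_{j+1}-t_j$. The image of the block is within Hausdorff distance $3\varepsilon_j$ of $\mathcal N$.

For large $n$, the interval $I_n$ contains $[\beta^{-2}\log n,\log n]$, and hence a complete block. Every block meeting $I_n$ has $t_j\ge\theta^2\log n$. Consequently
$$d_H(x(I_n),\mathcal N)\le3\,\varepsilon(\theta^2\log n).$$

The following choices satisfy (5) for large $t_0$ and give all the upper bounds.

- For (i), take $\varepsilon(t)=Q(\log t/t)^{1/(d-1)}$ with $Q$ large. Then $T(\varepsilon(t))\le C_2Q^{1-d}t$ for large $t$.
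- For (iii), $h$ is bounded away from zero on $\mathcal N$ and $|A|=O(\varepsilon^{-s})$. Thus $T(\varepsilon)=O(\varepsilon^{1-s})$, and we take $\varepsilon(t)=Qt^{-1/(s-1)}$ with $Q$ large.
- For $d=1$, we have $T(\varepsilon)\le C_2\log(1/\varepsilon)$. Take $\varepsilon(t)=e^{-t/Q}$ with $Q$ large.

#### A.3.2 Lower Bounds

*Part (iii).* Since $x$ is $2$-Lipschitz, $x(I_n)$ is covered by at most $2+2\varepsilon^{-1}\log n$ balls of radius $\varepsilon$. If $d_H(x(I_n),\mathcal N)\le\varepsilon$, the doubled balls cover $\mathcal N$. For $\varepsilon=c'(\log n)^{-1/(s-1)}$, with $c'$ small and $n$ large, this contradicts the assumed covering numbers.

*Part (ii).* We construct a continuum with many spikes pointing towards $\partial K$.

Let $b_j=2^{-2^j}$ for $j\ge1$, and fix $v_0\in\partial K$. Let $V_j\ni v_0$ be a maximal $b_{j+1}$-separated subset of $\partial K$. The orthogonal projection of $\partial K$ onto a hyperplane covers a $(d-1)$-ball of radius $\rho$, so
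$$|V_j|\ge c_1b_{j+1}^{1-d}.$$
For $v\in V_j$, define the spike $P_{j,v}=\{(1-u)v:2b_{j+1}\le u\le b_j\}$, noting that $h((1-u)v)=u$. Put
$$\mathcal N=\partial K\ \cup\ [\tfrac34v_0,v_0]\ \cup\ \bigcup_{j\ge1}\Big(\{h=b_j\}\cup\bigcup_{v\in V_j}P_{j,v}\Big).$$

Since $d\ge2$, the sets $\partial K$ and $\{h=b_j\}$ are connected. Each meets the segment $[\tfrac34v_0,v_0]$, and each spike meets one of them. So $\mathcal N$ is connected. It is closed because it contains $\partial K$, and only finitely many of its compact pieces meet $\{h\ge u\}$ for any $u>0$.

*Separation of the spikes.* The radial projection $p\mapsto p/g(p)$ is $\Lambda$-Lipschitz on $\{1/2\le g\le1\}\supseteq\mathcal N$, with $\Lambda=2+4/\rho$. Fix a large $j$ and write
$$b=b_{j+1},\qquad\sqrt b=b_j,\qquad\varepsilon=\frac b{2\Lambda}.$$
For $v\in V_j\setminus\{v_0\}$, let $U_v$ be the open $\varepsilon$-neighbourhood of $P_{j,v}$. Distinct spikes of generation $j$ are at least $2\varepsilon$ apart, so the sets $U_v$ are disjoint. We claim that
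$$w\in\mathcal N\setminus P_{j,v},\quad\operatorname{dist}(w,P_{j,v})<2\varepsilon\quad\Longrightarrow\quad h(w)\ge\sqrt b. \tag{6}$$

Indeed, such a point has $h(w)>2b-2\varepsilon/\rho>b$. If also $h(w)<\sqrt b$, then $w$ lies on another spike of generation $j$ or on $[\tfrac34v_0,v_0]$. Its radial projection then belongs to $V_j\setminus\{v\}$. This forces $\operatorname{dist}(w,P_{j,v})\ge2\varepsilon$, a contradiction.

*The cost of each spike.* Suppose that a trajectory on a compact interval $I$ satisfies $d_H(x(I),\mathcal N)<\varepsilon$. For each $v\in V_j\setminus\{v_0\}$, there is a time $t_v$ at which $\|x(t_v)-(1-2b)v\|<\varepsilon$. Thus $x(t_v)\in U_v$ and $h(x(t_v))\le3b$.

For all but at most one of these $v$, the trajectory starts outside $U_v$. Let $s_v$ be the last time before $t_v$ at which it is outside $U_v$. Then $\operatorname{dist}(x(s_v),P_{j,v})=\varepsilon$, while some $w\in\mathcal N$ has $\|x(s_v)-w\|<\varepsilon$. Applying (6) to $w$ gives $h(x(s_v))\ge\sqrt b-b$.

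Since $h$ is concave and nonnegative on $K$, every trajectory satisfies $h(x(t))\ge e^{s-t}h(x(s))$ for $s\le t$. Hence, for large $j$,
$$t_v-s_v\ge\log\frac{\sqrt b-b}{3b}\ge\frac14\log\frac1b .$$
The intervals $(s_v,t_v]$ are disjoint, since $x$ maps them into the disjoint sets $U_v$. Summing over $v$ gives
$$|I|\ge\frac{|V_j|-2}{4}\log\frac1b\ge c_2\,b^{1-d}\log\frac1b. \tag{7}$$

*Conclusion.* Put $n_j=\lfloor\exp(c_2b^{1-d}\log(1/b))\rfloor$. Since $|I_{n_j}|<\log n_j$, inequality (7) fails for $I=I_{n_j}$. So, for all large $j$, every trajectory satisfies
$$d_H(x(I_{n_j}),\mathcal N)\ge\frac b{2\Lambda}.$$
On the other hand,
$$\psi_{n_j}^{\,d-1}=\frac{\log\log n_j}{\log n_j}\sim\frac{d-1}{c_2}\,b^{d-1}.$$
Together with Lemma A.2(i) and the rate in (1), this proves (ii) with $c=(2\Lambda)^{-1}\big(c_2/(d-1)\big)^{1/(d-1)}$. ∎
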